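\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\qed}{\fbox{}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Finite Length Bound on the Listing Failure Probability of Invertible Bloom Lookup Tables That Is Tight up to a Polynomial Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Invertible Bloom Lookup Table (IBLT) lists its entries by a peeling process, which may fail.
We study the failure probability $P_f$ when $n\ge2$ entries are hashed independently and uniformly into $k$ subtables of $\ell$ cells each.
Yugawa and Wadayama bounded $P_f$ by a union bound over stopping sets.
We give an explicit bound $U$ that never exceeds theirs and satisfies $P_f\le U\le kn^8P_f$ for all $\ell$, $n$ and $k$.
The same guarantee holds for the probability that at least a given number of entries remain unlisted.
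As a consequence, a randomized algorithm approximates $P_f$ within relative error $\epsilon$ in expected time polynomial in $n$, $k$, $\log\ell$ and $1/\epsilon$, however small $P_f$ is.
For fixed $k\ge3$ and $\ell\to\infty$, we also prove that $U/P_f\to1$ whenever $n$ is at least $C(k)\sqrt{\ell\ln\ell}$ below the peeling threshold.
For $k=3$, this range includes loads at which the union bound grows exponentially.
\end{abstract}

\section{Introduction}

An Invertible Bloom Lookup Table (IBLT) stores key-value pairs in an array of cells and recovers them by a peeling process \cite{GM}.
It is a standard tool for set reconciliation \cite{EGUV}.
It is also used in cryptographic protocols, where a failure of the listing operation must be provably very rare \cite{FLOS}.
A designer therefore needs the listing failure probability $P_f=P_f(\ell,n,k)$ for given numbers $n$ of entries, $k$ of hash functions and $\ell$ of cells per hash function.
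Throughout, hash values are independent and uniform.

Goodrich and Mitzenmacher \cite{GM} showed that $P_f=O(n^{2-k})$ for fixed $k\ge3$ and a fixed load below the peeling threshold.
For fixed $k$ and tables that are not divided into subtables, the critical window was analyzed by Dembo and Montanari \cite{DM}; see also Wu \cite{Wu1}.
Belazzougui, Kucherov and Walzer \cite{BKW} proved an exponential tail bound on the number of unrecovered entries for $k=3$ below the threshold.
These results are asymptotic.
For finite parameters, Yugawa and Wadayama \cite{YW} proved
\begin{equation}\label{yw}
P_f\le U_{\rm YW}\defeq\sum_{r=2}^n\binom nr\left(\frac{z(\ell,r)}{\ell^r}\right)^k,
\end{equation}
where $z(\ell,r)$ counts the placements of $r$ entries in $\ell$ cells that leave no entry alone.
Kubjas and Skachek \cite{KS} gave a finite length bound for partial listing, based on the entries that can be listed in the first round.
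Exact recursions are known for some LDPC code ensembles \cite{Di}, but a direct adaptation keeps a state for each subtable, at a cost of $n^{O(k)}$.
The same dependence on $k$ occurs in the recent exact analysis of cuckoo hashing with separate tables \cite{ZR}.

The bound (\ref{yw}) counts a failing table once for each of its stopping sets, and there can be exponentially many.
In this paper we remove this overcounting up to a polynomial factor.
We embed each term of (\ref{yw}) in a family of bounds indexed by one integer, take the smallest member, and call the resulting sum $U$.
The main result (Theorems \ref{thm:upper} and \ref{thm:tight}) is
\begin{equation}\label{main}
\frac{U}{kn^8}\le P_f\le U\le U_{\rm YW}\qquad(\ell\ge1,\ n\ge2,\ k\ge1).
\end{equation}
To our knowledge, no earlier bound computable in time polynomial in $n$ and $k$ was known to be within a polynomial factor of $P_f$ for all parameters.
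The factor $kn^8$ is large, so the lower bound in (\ref{main}) is numerically informative only when $P_f$ is very small.
Two further results address this.
For all parameters, the factor can be reduced to $1\pm\epsilon$ by polynomial time sampling (Theorem \ref{thm:fpras}).
For fixed $k\ge3$, the bound $U$ itself is asymptotically exact up to a distance of order $\sqrt{\ell\ln\ell}$ below the threshold (Theorem \ref{thm:floor}).

Section \ref{pre} fixes the model.
Section \ref{upper} introduces a peeling schedule under which the subtables evolve independently, and derives the bound from it.
Section \ref{tight} proves the matching lower bound and gives the sampling algorithm.
Section \ref{floor} compares $U$ with $U_{\rm YW}$ for fixed $k$.

\section{Preliminaries}\label{pre}

\subsection{IBLT and its Listing Operation}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $(x)_c=x(x-1)\cdots(x-c+1)$.
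The table has $k$ subtables of $\ell$ cells, and each entry is stored in one cell of every subtable.
The listing operation repeatedly finds a cell holding exactly one entry, outputs this entry, and deletes it from all subtables.

A set of entries is a \emph{stopping set} if no cell holds exactly one of its members.
A union of stopping sets is a stopping set, so there is a largest one, the \emph{core}.
Listing never removes a member of the core and halts only at a stopping set.
Hence the entries left unlisted are exactly those of the core.

\subsection{Probabilistic Model}

We use the model of \cite{YW}.
The entries are numbered $1,\ldots,n$, and their $nk$ hash values are independent and uniform in the respective subtables.
We assume $\ell\ge1$, $n\ge2$ and $k\ge1$.
Let $R$ be the size of the core.
Since $R\ne1$, we have $P_f=\Pr[R\ge2]$.

\subsection{Partitions without Singletons}

Let $\sigma(r,u)$ be the number of partitions of an $r$-set into $u$ blocks of size at least two.
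For $r\ge2$, it is positive exactly when $1\le u\le r/2$, and
\begin{equation}\label{zsigma}
\sigma(r,u)=u\,\sigma(r-1,u)+(r-1)\,\sigma(r-2,u-1),\qquad
z(\ell,r)=\sum_u(\ell)_u\,\sigma(r,u).
\end{equation}
B\'ona and Mez\H{o} \cite{BM} proved that the polynomial $\sum_u\sigma(r,u)x^u$ has only real roots.
By Newton's inequalities, $\sigma(r,u)$ is therefore log-concave in $u$.

\section{Upper Bound on Listing Failure Probability}\label{upper}

We will bound $\Pr[R=r]$ separately for each $r$.
In the lemmas of this section and the next, $r\in[2,n]$ is fixed and $i\in[0,r]$ is a parameter.

\subsection{Enumeration in One Subtable}\label{one}

Insert the entries $1,\ldots,n$ in order into one subtable.
A cell is \emph{empty}, \emph{single} or \emph{heavy} if it holds zero, one, or at least two entries.
Let ${\cal H}(t)$ be the set of entries in heavy cells after $t$ insertions, and let $H(t)=\#{\cal H}(t)$ be the \emph{heavy count}.
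An insertion into an empty, single or heavy cell raises $H$ by $0$, $2$ or $1$, respectively.
The set of \emph{skipped levels} is
\[
F\defeq[1,n]\setminus\{H(t)\mid t\in[0,n]\}.
\]

We will also read $F$ from a removal process.
The cells partition any set $A$ of entries into blocks, and the multiset of block sizes is the \emph{shape} of $A$.
Start from $A=[1,n]$ and remove one entry at a time; the current size of $A$ is the \emph{level}.
If there is a singleton block, remove a uniformly chosen singleton.
We call this a \emph{free move}.
Otherwise remove an entry chosen by a rule that sees only the shapes and the removals so far.
We call this a \emph{forced move}.

Suppose that the partition of $A$ is uniform among those of its shape, as it is initially.
By symmetry, a free move removes a uniform element of $A$, and the new shape is determined by the old one.
A forced move shrinks a block chosen with probability proportional to its size, whichever entry the rule selects.
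In both cases, given the removed entry and the new shape, the new partition is again uniform among those of its shape.
Induction gives the following property.
\begin{itemize}
\item[($*$)] The shapes form a Markov chain whose transition probabilities do not depend on the rule or on the identities of the removed entries.
The whole shape sequence may thus be drawn first.
Given this sequence and the earlier removals, each free move removes a uniform element of the current set.
\end{itemize}

Consider the rule that removes the entry with the largest number.
The first set without singletons is ${\cal H}(n)$.
If $b$ is the largest entry of ${\cal H}(t)$, then ${\cal H}(t)={\cal H}(b)$.
Removing $b$, and then the singleton that this may create, leaves ${\cal H}(b-1)$.
So the visited sets without singletons are exactly the sets ${\cal H}(t)$, and the free moves occur exactly at the levels in $F$.
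By ($*$), under every rule the set of levels of free moves has the law of $F$.

Define the set of \emph{starting states}
\[
\Omega\defeq\{(u,c)\in\mathbb Z^2\mid 1\le u\le r/2,\ 0\le c\le n-r,\ u+c\le\ell\}.
\]
For $x=(u,c)\in\Omega$, take a subtable with $r$ entries in $u$ heavy cells and $c$ entries in single cells, and insert $n-r-c$ further random entries.
Let $Q_x$ be the law of the set of values in $[r+1,n]$ that the heavy count never takes.
With the convention $\binom{-1}{0}=1$, put
\[
w_i(u,c)\defeq\binom{r-i+c-1}{c}\frac{\sigma(r,u)\,(\ell)_{u+c}}{\ell^{r+c}}.
\]
By (\ref{zsigma}), the sum of $w_i$ over $\Omega$ is the positive number
\begin{equation}\label{phi}
\phi(r,i)\defeq\sum_{c=0}^{\min(n-r,\,\ell-1)}\binom{r-i+c-1}{c}\frac{(\ell)_c\,z(\ell-c,r)}{\ell^{r+c}}.
\end{equation}

\begin{lemma}[Weighted enumeration of skipped levels]\label{lem:one}
For every $L\subseteq[r+1,n]$,
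\begin{equation}\label{tilt}
\Pr[F\cap[r,n]=L]\prod_{v\in L}\left(1-\frac iv\right)=\sum_{x\in\Omega}w_i(x)Q_x(L).
\end{equation}
Moreover, $\phi(r,i)$ is the probability of the event ${\cal E}$ that $H(t)=r$ and $[1,i]\subseteq{\cal H}(t)$ for some $t\le n$.
\end{lemma}
(Proof)
We show that both sides of (\ref{tilt}) equal $\Pr[{\cal E},\,F\cap[r,n]=L]$.

Use the rule that removes the largest entry.
The event ${\cal E}$ says that $r\notin F$ and that the set at level $r$ contains $[1,i]$.
A forced move at a level $v>r\ge i$ never removes a member of $[1,i]$.
By ($*$), a free move at level $v$ spares all $i$ members with probability $1-i/v$.
This gives the left side.

For the right side, let $T=r+c$ be the first time at which $H(T)=r$.
Being the first such time means that $T\in{\cal H}(T)$.
On ${\cal E}$, the $c$ entries in single cells at time $T$ therefore form a subset of $[i+1,T-1]$, and there are $\binom{r-i+c-1}{c}$ such subsets.
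For each of them, $\sigma(r,u)(\ell)_{u+c}$ placements of the first $T$ entries have $u$ heavy cells.
Each placement has probability $\ell^{-T}$, and the later entries are independent of it.
This gives the right side.
Summing over $L$ proves the last claim.
\hfill\qed

\subsection{Decoupling of the Subtables}

Given sets $F_1,\ldots,F_k$, their \emph{profile} is the vector $f=(f_r,\ldots,f_n)$ with $f_t=\#\{j\mid t\in F_j\}$.
Let $\pi$ be the law of the profile of $k$ independent copies of $F$.

The \emph{$i$-chain} in a profile $f$ is the following process.
A counter $s$ starts at $n$ and passes through the levels $n,n-1,\ldots,r$.
At a level $v>r$ it undergoes $f_v$ successive trials.
Each trial lowers $s$ by one with probability
\[
\min\left\{1,\frac{s-i}{v-i}\right\}
\]
and otherwise leaves it unchanged.
Let $s_t$ be the value on arrival at level $t$.
The chain \emph{stops} at the first level $t$ with $s_t=t$ and $f_t=0$, if there is one.
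For use in couplings, we let the trials continue after a stop.

We always have $s\ge i$.
If $s_t=t$ and $f_t>0$ at a level $t>r$, the first trial surely lowers $s$.
Hence $s_t\le t$ until the chain stops, and until then the minimum with $1$ has no effect.
Let $p_i(t\mid f)$ be the probability of stopping at level $t$.

The next proof reveals the table only as peeling needs it, as is usual for cores of random graphs \cite{JL}.
The particular feature of our schedule is that all subtables shrink at the same pace.

\begin{lemma}[Decoupling]\label{lem:dec}
For $t\in[r,n]$, we have $\Pr[R=t]=\sum_f\pi(f)\,p_0(t\mid f)$.
\end{lemma}
(Proof)
Run the removal process of Section \ref{one} in every subtable $j$, on its own set $A_j$.
Keep also a set $S$ of unlisted entries.
Initially all these sets equal $[1,n]$.
At level $t$, every $A_j$ has size $t$, and we do the following.
\begin{enumerate}
\item Each subtable in which $A_j$ has a singleton makes a free move, in order of $j$.
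The removed entry is also deleted from $S$ if it is still there.
\item If $\#S=t$, halt.
\item Each remaining subtable makes a forced move, removing the largest entry of $A_j\setminus S$.
\end{enumerate}
These steps preserve $S\subseteq A_j$, and step 3 is possible because $\#S<t$.
An entry that is alone in its cell within a superset of the core is not in the core.
Thus $S$ always contains the core.
If we halt at level $t$, then no free move was made at this level and $S=A_j$ for all $j$.
So $S$ is a stopping set and $R=t$.
If we pass level $t$ without halting, then $R<t$.

Given all shapes and removals so far, the $k$ partitions remain independent and uniform among those of their shapes.
Indeed, each move reveals information about one partition only, and the argument for ($*$) applies to it.
The $k$ shape sequences may therefore be drawn in advance, independently.
Their sets of free levels are independent copies of $F$.
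Given the shape sequences, a free move at level $t$ removes a uniform element of $A_j$, which lies in $S$ with probability $\#S/t$.
Thus $\#S$ is the $0$-chain, and halting is stopping.
\hfill\qed

To compare the $i$-chain with the $0$-chain, define for $t\in[r,n]$
\[
W_i(t,f)\defeq\frac{\binom ni}{\binom ti}\prod_{v=t+1}^n\left(1-\frac iv\right)^{f_v},\qquad
\rho_i(t,f)\defeq\frac{W_i(t,f)}{W_i(r,f)}=\prod_{v=r+1}^t\left(1-\frac iv\right)^{1-f_v}.
\]

\begin{lemma}[Change of measure]\label{lem:com}
Let $t\in[r,n]$.
\begin{itemize}
\item[(a)] $p_0(t\mid f)=W_i(t,f)\,p_i(t\mid f)$.
\item[(b)] Suppose that the $i$-chain arrives at level $t$ with value $s$ and has not stopped earlier.
The conditional probability that it never stops is at most $n^{t-s}\rho_i(t,f)$.
\end{itemize}
\end{lemma}
(Proof)
Consider a trial at level $v$ that leads from $s\le v$ to $s'\in\{s-1,s\}$, with $s'\ge i$.
In both cases, its probability in the $i$-chain is its probability in the $0$-chain times $\binom{s'}{i}\binom si^{-1}(1-i/v)^{-1}$.
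Now take a path from value $s\le t$ on arrival at level $t$ to value $s'\ge i$ on arrival at level $t'\le t$, with no stop above $t'$.
The factors multiply to
\begin{equation}\label{lr}
\binom{s'}{i}\binom si^{-1}\prod_{v=t'+1}^t\left(1-\frac iv\right)^{-f_v}.
\end{equation}
For paths from the start to a stop at level $t$, the factor is $1/W_i(t,f)$, which proves (a).
For (b), take $t'=r$, so that $s'\le r$.
Then (\ref{lr}) is at most $\binom ti\binom si^{-1}\rho_i(t,f)\le n^{t-s}\rho_i(t,f)$.
The probabilities of these paths in the $0$-chain sum to at most one.
\hfill\qed

\subsection{Listing Failure Probability and its Bound}

With $\phi$ as in (\ref{phi}), define
\begin{equation}\label{defU}
B(r,i)\defeq\frac{\binom ni}{\binom ri}\,\phi(r,i)^k,\qquad
B^*(r)\defeq\min_{i\in[0,r]}B(r,i),\qquad
U\defeq\sum_{r=2}^nB^*(r).
\end{equation}
Optimizing the order $i$ of a binomial moment is a familiar device for tail bounds \cite{SSS}.

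Let $\mu_i=w_i/\phi(r,i)$, a distribution on $\Omega$, and let $\nu_i=\sum_x\mu_i(x)Q_x$.
Let $\pi_i$ be the law of the profile of $k$ independent sets with law $\nu_i$.
Multiplying $k$ copies of (\ref{tilt}) gives
\begin{equation}\label{pii}
\pi_i(f)=\frac{\pi(f)\,W_i(r,f)\,{\bf 1}[f_r=0]}{B(r,i)}.
\end{equation}

\begin{theorem}[Upper bound on listing failure probability]\label{thm:upper}
For $\ell\ge1$, $k\ge1$, $2\le r\le n$ and $i\in[0,r]$,
\begin{equation}\label{exact}
\Pr[R=r]=B(r,i)\sum_f\pi_i(f)\,p_i(r\mid f)\le B(r,i).
\end{equation}
Consequently $P_f\le U\le U_{\rm YW}$.
\end{theorem}
(Proof)
A stop at level $r$ requires $f_r=0$.
The equality thus follows from Lemma \ref{lem:dec}, Lemma \ref{lem:com}(a) and (\ref{pii}).
The sum over $f$ is a probability, which gives the inequality.
For $i=r$, only $c=0$ contributes to (\ref{phi}), so $B(r,r)$ is the $r$-th term of (\ref{yw}).
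\hfill\qed

By (\ref{zsigma}), (\ref{phi}) and (\ref{defU}), the bound $U$ can be evaluated with $O(n^3+n^2\log k)$ arithmetic operations.
The minimization can help even in small tables.
For $(\ell,n,k)=(10,20,3)$, the values of $z$ tabulated in \cite{YW} give $B(10,10)\approx0.099$ and $B(10,8)\approx0.068$.

\section{Tightness of the Bound}\label{tight}

Let $q_i(f)=\sum_{t=r}^np_i(t\mid f)$ be the probability that the $i$-chain stops.
We will pass from $i=0$, which describes the true table, to $i=r$, where a stop is certain under $\pi_r$.
The passage is made in small steps.
Each step raises the stopping probability by at most a polynomial multiple of $\Pr[R\ge r]/B^*(r)$, so this ratio cannot be too small.

\subsection{Comparison of Chains}

Two profiles $f,f'$ are \emph{close} if $\left|\sum_{v=r+1}^t(f_v-f'_v)\right|\le1$ for all $t\in[r,n]$.

\begin{lemma}[Effect of a small change]\label{lem:cmp}
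\mbox{}
\begin{itemize}
\item[(a)] If $f$ and $f'$ are close, then $q_i(f')-q_i(f)\le n^3q_0(f')/W_i(r,f')$.
\item[(b)] If $i<r$, then $q_{i+1}(f)-q_i(f)\le n^2q_0(f)/W_{i+1}(r,f)$.
\end{itemize}
\end{lemma}
(Proof)
Implement each trial by a uniform variable on the unit interval, lowering the counter when the variable is below the required probability.

(a) Let $s$ and $s'$ denote the $i$-chains in $f$ and $f'$.
Let $N(t)=\sum_{v>t}f_v$ be the number of trials of $s$ before it arrives at level $t$, and define $N'(t)$ likewise.
Put $a=\max_{t\in[r,n]}(N'(t)-N(t))\ge0$.
By closeness,
\begin{equation}\label{offset}
0\le N(t)-N'(t)+a\le2\qquad(t\in[r,n]).
\end{equation}
If trial $g+a$ of $s'$, with $g\ge1$, is at level $v$, then $N(v-1)\ge N'(v-1)-a\ge g$.
So trial $g$ of $s$ exists and is at a level at least $v$.
Give these two trials the same uniform variable, and let the variables be otherwise independent.
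From equal counter values, the trial of $s$ lowers its counter only if the trial of $s'$ does.
By induction, $s$ after $g$ trials is at least $s'$ after $g+a$ trials.

Fix $t$ and take $g=\max(0,N'(t)-a)$.
The value of $s$ after $g$ trials is at least $s'_t$, and $g\le N(t)\le g+2$ by (\ref{offset}).
Hence $s_t\ge s'_t-2$.
Moreover, the event that $s'$ stops at $t$ involves none of the variables that $s$ uses after arriving at $t$.
Given this event, Lemma \ref{lem:com}(b) shows that $s$ never stops with probability at most $n^2\rho_i(t,f)$.

Next,
\[
\ln\frac{\rho_i(t,f)}{\rho_i(t,f')}=\sum_{v=r+1}^t(f_v-f'_v)\ln\frac v{v-i}\le\ln n.
\]
The inequality follows by summation by parts: the weights $\ln(v/(v-i))$ are nonincreasing and lie between $0$ and $\ln n$, and the partial sums of $f_v-f'_v$ are at most one.
Therefore
\[
q_i(f')-q_i(f)\le\Pr[s'\mbox{ stops and }s\mbox{ does not}]\le n^3\sum_{t=r}^np_i(t\mid f')\rho_i(t,f').
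\]
By Lemma \ref{lem:com}(a), the last sum equals $q_0(f')/W_i(r,f')$.

(b) Run the $i$-chain $s$ and the $(i+1)$-chain $s'$ in $f$ with the same variables.
When $s'=s+1$, a trial is at least as likely to lower $s'$ as to lower $s$.
Hence $s\ge s'-1$ throughout.
Given that $s'$ stops at $t$, Lemma \ref{lem:com}(b) shows that $s$ never stops with probability at most $n\rho_i(t,f)$.
Also
\[
\frac{\rho_i(t,f)}{\rho_{i+1}(t,f)}=\prod_{v=r+1}^t\left(\frac{v-i}{v-i-1}\right)^{1-f_v}\le\frac{t-i}{r-i}\le n.
\]
Summing over $t$ as in (a) proves the claim.
\hfill\qed

\subsection{Paths between Starting States}

Identify $x=(u,c)\in\Omega$ with the triple $(x_1,x_2,x_3)=(u,c,\ell-u-c)$, which counts the heavy, single and empty cells.
Two states are \emph{neighbors} if one arises from the other by moving one unit between two coordinates.

\begin{lemma}[Coupling of neighbors]\label{lem:nb}
If $x,x'\in\Omega$ are neighbors, then $L\sim Q_x$ and $L'\sim Q_{x'}$ can be coupled so that $\#(L\cap[r+1,t])$ and $\#(L'\cap[r+1,t])$ differ by at most one for all $t\in[r,n]$.
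\end{lemma}
(Proof)
Write $x=(u,c)$ and $x'=(u',c')$.
Arrange the two starting subtables so that only one cell differs in status (empty, single or heavy).
Feed both the same infinite sequence of uniform cells; the sets $L$ and $L'$ use its first $n-r-c$ and $n-r-c'$ terms.
Among the first $b$ insertions into the first subtable, let $\xi(b)$ count those into nonempty cells and $\eta(b)$ those into single cells.
The heavy count is $r+\xi(b)+\eta(b)$, and it takes a new value exactly when $\xi$ increases.
So the number of values in $[r+1,t]$ outside $L$ is
\[
D(t)=\max\{\xi(b)\mid 0\le b\le n-r-c,\ r+\xi(b)+\eta(b)\le t\}.
\]
Define $\xi'$, $\eta'$ and $D'$ in the same way for $x'$.

Suppose that the exceptional cell has received $g$ insertions.
It contributes $\max(g-1,0)$ to $\xi$ if it started empty, and $g$ otherwise.
It contributes $0$ or $1$ to $\eta$.
All other cells contribute equally in the two subtables, so $|\xi-\xi'|\le1$ and $|\eta-\eta'|\le1$.

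By symmetry it suffices to prove $D'(t)\ge D(t)-1$, and we may assume $D(t)\ge1$.
Let $b$ attain $D(t)$, and let $b'$ be the least index with $\xi'(b')=\xi(b)-1$.
Then $b'\le b$ and
\[
r+\xi'(b')+\eta'(b')\le r+(\xi(b)-1)+(\eta(b)+1)\le t.
\]
It remains to check $b'\le n-r-c'$.
This is clear if $c'\le c$.
If $c'=c+1$, the exceptional cell starts single in $x'$.
Then $\xi'(b)\ge\xi(b)$, so $b'\le b-1\le n-r-c'$.
\hfill\qed

The next lemma uses the exchange argument of discrete convex analysis \cite{Murota}.

\begin{lemma}[Paths without bottlenecks]\label{lem:path}
Let $i<r$.
Any $x,x'\in\Omega$ are joined by a path of neighbors in $\Omega$, without repeated states, on which $w_i\ge\min(w_i(x),w_i(x'))$.
\end{lemma}
(Proof)
Up to a constant factor, $w_i(x)$ is the product of
\[
\sigma(r,x_1),\qquad\binom{r-i+x_2-1}{x_2}\ell^{-x_2},\qquad\frac1{x_3!}.
\]
These sequences are positive and log-concave on the ranges $1\le x_1\le r/2$, $0\le x_2\le n-r$ and $x_3\ge0$.
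For the first, this is the result of \cite{BM}.
For the second, the ratio of consecutive terms is $(r-i+x_2)/(\ell(x_2+1))$, which is nonincreasing since $r-i\ge1$.
The set $\Omega$ consists of all triples in these ranges with sum $\ell$.

Let $x^*$ maximize $w_i$.
If $x\ne x^*$, there are coordinates $a,b$ with $x_a<x^*_a$ and $x_b>x^*_b$.
Let the vector $d$ have $+1$ in coordinate $a$, $-1$ in coordinate $b$, and $0$ in the third.
Then $x+d$ and $x^*-d$ lie in $\Omega$, and log-concavity gives
\[
w_i(x+d)\,w_i(x^*-d)\ge w_i(x)\,w_i(x^*).
\]
Hence $w_i(x+d)\ge w_i(x)$, and $x+d$ is closer to $x^*$.
Repeating this step leads from $x$ to $x^*$ without decreasing $w_i$.
Join this path to the reverse of the one from $x'$, and delete any loops.
\hfill\qed

\subsection{Lower Bound on Listing Failure Probability}

\begin{theorem}[Tightness for all parameters]\label{thm:tight}
For $\ell\ge1$, $k\ge1$ and $2\le r\le n$,
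\begin{equation}\label{low}
B^*(r)\le kn^7\Pr[R\ge r].
\end{equation}
Consequently, for every $r_0\in[2,n]$,
\begin{equation}\label{tail}
\Pr[R\ge r_0]\le\sum_{r=r_0}^nB^*(r)\le kn^8\Pr[R\ge r_0].
\end{equation}
In particular, $P_f\le U\le kn^8P_f$.
\end{theorem}
(Proof)
Put $\theta=\Pr[R\ge r]/B^*(r)$ and $\bar q_i=\sum_f\pi_i(f)q_i(f)$.
By (\ref{pii}) and Lemma \ref{lem:dec},
\begin{equation}\label{cost}
\sum_f\pi_i(f)\frac{q_0(f)}{W_i(r,f)}\le\frac{\Pr[R\ge r]}{B(r,i)}\le\theta\qquad(i\in[0,r]).
\end{equation}
Since $W_0=1$, this gives $\bar q_0\le\theta$.
The $r$-chain never goes below $r$, and $f_r=0$ under $\pi_r$.
It therefore stops at level $r$ at the latest, and $\bar q_r=1$.

Fix $i<r$; we bound $\bar q_{i+1}-\bar q_i$.
Put $\bar w=w_i/\phi(r,i+1)$.
Since $w_{i+1}\le w_i$ pointwise, both $\mu_i$ and $\mu_{i+1}$ are at most $\bar w$.
We change the laws of the $k$ independent sets forming the profile from $\nu_i$ to $\nu_{i+1}$, one at a time.

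Consider the $j$-th change.
Let the first $j-1$ sets have law $\nu_{i+1}$, the $j$-th have law $Q_x$, and the others have law $\nu_i$.
Let $G(x)$ and $J(x)$ be the resulting expectations of $q_i(f)$ and of $q_0(f)/W_i(r,f)$.
Bound the law of each of the other $k-1$ starting states by $\bar w=\mu_i\,\phi(r,i)/\phi(r,i+1)$.
The first inequality in (\ref{cost}) then gives
\begin{equation}\label{Jsum}
\sum_{x\in\Omega}\bar w(x)J(x)
\le\left(\frac{\phi(r,i)}{\phi(r,i+1)}\right)^k\frac{\Pr[R\ge r]}{B(r,i)}
=\frac{n-i}{r-i}\cdot\frac{\Pr[R\ge r]}{B(r,i+1)}\le n\theta.
\end{equation}

If $x$ and $x'$ are neighbors, couple the $j$-th sets by Lemma \ref{lem:nb} and keep the other sets equal.
The two profiles are close, so Lemma \ref{lem:cmp}(a) gives $G(x')-G(x)\le n^3J(x')$.
For arbitrary $x,x'\in\Omega$, sum this inequality along the path of Lemma \ref{lem:path}.
By (\ref{Jsum}),
\[
G(x')-G(x)\le\frac{n^4\theta}{\min(\bar w(x),\bar w(x'))}\le n^4\theta\left(\frac1{\bar w(x)}+\frac1{\bar w(x')}\right).
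\]
Average over $x\sim\mu_i$ and $x'\sim\mu_{i+1}$.
Each reciprocal has mean at most $\#\Omega$, and $2\,\#\Omega\le r(n-r+1)\le n(n-1)$.
Thus the $j$-th change raises the expectation of $q_i(f)$ by at most $n^5(n-1)\theta$.

After $k$ changes the profile has law $\pi_{i+1}$.
By Lemma \ref{lem:cmp}(b) and (\ref{cost}), replacing $q_i$ by $q_{i+1}$ adds at most $n^2\theta$.
Hence $\bar q_{i+1}-\bar q_i\le(kn^5(n-1)+n^2)\theta$.
Summing over the $r\le n$ values of $i$, we obtain
\[
1=\bar q_r\le\left(1+kn^6(n-1)+n^3\right)\theta\le kn^7\theta.
\]
This is (\ref{low}).
Finally, (\ref{tail}) follows from Theorem \ref{thm:upper}, from (\ref{low}), and from $\Pr[R\ge r]\le\Pr[R\ge r_0]$ for $r\ge r_0$.
\hfill\qed

In particular, $U$ has the correct exponent.
Along any sequence of parameters with $\ln(1/P_f)/\ln(kn)\to\infty$, we have $\ln U/\ln P_f\to1$.

\subsection{Approximation with Small Relative Error}

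Direct simulation needs about $1/P_f$ runs to observe one failure.
The identity (\ref{exact}) allows us to estimate the ratio $P_f/U$ instead, in the manner of Karp, Luby and Madras \cite{KLM}.

\begin{theorem}[Polynomial time approximation]\label{thm:fpras}
There is a randomized algorithm that, given $\ell\ge1$, $n\ge2$, $k\ge1$ and $0<\epsilon,\delta<1$, returns $\hat P$ with
$\Pr[|\hat P-P_f|>\epsilon P_f]\le\delta$.
Its expected running time is polynomial in $n$, $k$, $\log\ell$, $1/\epsilon$ and $\log(1/\delta)$.
The same holds with $\Pr[R\ge r_0]$ in place of $P_f$, for any $r_0\in[2,n]$.
\end{theorem}
(Proof)
One experiment consists of three steps.
\begin{enumerate}
\item Choose $r$ with probability $B^*(r)/U$, and let $i$ attain $B^*(r)$.
\item Draw $k$ independent states from $\mu_i$, complete each by random insertions, and form the profile $f$ of their skipped levels.
\item Run the $i$-chain in $f$, and accept if it stops at level $r$.
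\end{enumerate}
By (\ref{exact}), the acceptance probability is exactly $P_f/U$.
By Theorem \ref{thm:tight}, it is at least $1/(kn^8)$.
Perform $\lceil3kn^8\epsilon^{-2}\ln(2/\delta)\rceil$ independent experiments and return $U$ times the fraction accepted.
The multiplicative Chernoff bound gives the stated accuracy.
All probabilities involved are explicit rationals with a number of bits polynomial in $n$, $k$ and $\log\ell$, so they can be sampled exactly in expected polynomial time.
For $\Pr[R\ge r_0]$, restrict step 1 and the sum $U$ to $r\ge r_0$ and use (\ref{tail}).
\hfill\qed

\section{Error Floor up to the Threshold}\label{floor}

For fixed $k\ge3$, the peeling threshold \cite{GM} lies at $n=\lambda_k\ell$, where
\[
\lambda_k\defeq\inf_{x>0}\frac{x}{(1-e^{-x})^{k-1}}\ge1.
\]
For example, $\lambda_3\approx2.455$.
Stopping sets of size two are known to govern the error floor \cite{GM}, \cite{YW}, \cite{Wu2}.
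Their expected number is $P_2=\binom n2\ell^{-k}$.
We show that the finite length bound $U$ follows this floor almost up to the threshold, and that for $k=3$ the union bound does not.

\begin{theorem}[Asymptotic exactness below the threshold]\label{thm:floor}
\mbox{}
\begin{itemize}
\item[(a)] For each fixed $k\ge3$ there is a constant $C$ such that, as $\ell\to\infty$, both $P_f$ and $U$ equal $(1+O(\ell^{1-k/2}))P_2$, uniformly for $2\le n\le\lambda_k\ell-C\sqrt{\ell\ln\ell}$.
\item[(b)] For $k=3$, all sufficiently large $\ell$ and all $n\ge2\ell$, we have $U_{\rm YW}\ge1.01^\ell$.
\end{itemize}
\end{theorem}
(Proof)
(a) Listing fails if two entries share all their cells.
Hence
\[
P_f\ge1-\prod_{a=1}^{n-1}(1-a\ell^{-k})\ge1-e^{-P_2}=(1-O(\ell^{2-k}))P_2.
\]
Since $P_f\le U$ and $B^*(2)\le B(2,2)=P_2$, it remains to bound the terms of $U$ with $r\ge3$.

\emph{Small $r$.}
If $r\le\ell$ entries leave no single cell, at least $r/2$ of them are inserted into nonempty cells.
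Each does so with conditional probability at most $r/\ell$, so $z(\ell,r)/\ell^r\le2^r(r/\ell)^{r/2}$.
Using $n\le\lambda_k\ell$ and $r!\ge(r/e)^r$, we get
\[
\frac{B(r,r)}{P_2}\le\frac{2n^{r-2}}{r!}\,\ell^k\left(\frac{4r}\ell\right)^{kr/2}\le2\ell^{k-2}\beta_r^r,
\qquad\beta_r\defeq4e\lambda_k\left(\frac{4r}\ell\right)^{k/2-1}.
\]
Choose $0<\gamma<1$, depending only on $k$, so that $\beta_r\le1/2$ for $r\le\gamma\ell$.
Then $\beta_r^r\le2^{3-r}\beta_r^3$, and the terms with $3\le r\le\gamma\ell$ sum to $O(\ell^{1-k/2})P_2$.

\emph{Large $r$.}
Let $\gamma\ell<r\le n$, and put $\Delta=\frac{C}{2\lambda_k}\sqrt{(\ln\ell)/\ell}$.
For large $\ell$ we have $\Delta\le1$ and $n\le\lambda_k(\ell-1)e^{-\Delta}$.
Given $H(t)=r$, the set ${\cal H}(t)$ is a uniform $r$-subset of $[1,t]$.
The last claim of Lemma \ref{lem:one} therefore gives
\begin{equation}\label{phibound}
\phi(r,i)\le\sum_{t=r}^n\left(\frac rt\right)^i\Pr[H(t)=r].
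\end{equation}
Define $t_0$ by $t_0^k=r^{k-1}ne^\Delta$.
By the definition of $\lambda_k$,
\[
\mathbb E H(t)=t\left(1-(1-1/\ell)^{t-1}\right)\le t\left(1-e^{-t/(\ell-1)}\right)
\le t\left(\frac{te^{-\Delta}}n\right)^{1/(k-1)}=r\left(\frac t{t_0}\right)^{k/(k-1)}.
\]
Moving one entry changes $H(t)$ by at most two.
The bounded differences inequality \cite{McD} thus gives $\Pr[H(t)\ge\mathbb E H(t)+y]\le e^{-y^2/(2t)}$ for $y\ge0$.

For $r\le t<t_0$, write $t=t_0e^{-v}$.
Then $\mathbb E H(t)\le re^{-v}$, and $0<v\le\ln(t_0/r)\le k^{-1}\ln(e\lambda_k/\gamma)$.
It follows that
\[
\Pr[H(t)=r]\le\exp\left(-\frac{r^2(1-e^{-v})^2}{2n}\right)\le e^{-\kappa_1\ell v^2},
\]
where $\kappa_1>0$ depends only on $k$.
The corresponding term of (\ref{phibound}) is at most
\[
(r/t_0)^ie^{iv-\kappa_1\ell v^2}\le(r/t_0)^ie^{i^2/(4\kappa_1\ell)}.
\]
The last bound also holds for the terms with $t\ge t_0$.
Now $(r/t_0)^k=(r/n)e^{-\Delta}$, and $\binom ni/\binom ri\le(n/r)^ie^{2i^2/r}$ for $i\le r/2$.
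Hence
\[
B(r,i)\le n^k\exp\left(-i\Delta+\kappa_2i^2/\ell\right)\qquad(0\le i\le r/2),
\]
where $\kappa_2=2/\gamma+k/(4\kappa_1)$ does not depend on $C$.
Take $i=\lfloor\Delta\ell/(2\kappa_2)\rfloor$, which is at most $r/2$ for large $\ell$.
This gives $B^*(r)\le n^k\exp(1-\Delta^2\ell/(4\kappa_2))$.
For $C$ large enough, these terms sum to $O(\ell^{-2k})=O(\ell^{-k})P_2$, which proves (a).

(b) The number $z(\ell,\ell)$ is $\ell!$ times the coefficient of $x^\ell$ in $(e^x-x)^\ell$.
The function $(e^x-x)/(e-1)$ generates a distribution on $\{0,2,3,\ldots\}$ with mean one, finite variance and span one.
By the local limit theorem, the coefficient is $\Theta((e-1)^\ell/\sqrt\ell)$.
Stirling's formula then gives $z(\ell,\ell)/\ell^\ell=\Theta((1-1/e)^\ell)$.
So the term $r=\ell$ of (\ref{yw}) is at least
\[
\binom{2\ell}\ell\left(\frac{z(\ell,\ell)}{\ell^\ell}\right)^3=\Theta\left(\ell^{-1/2}\left(4(1-1/e)^3\right)^\ell\right),
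\]
and $4(1-1/e)^3>1.0103$.
\hfill\qed

Thus, for three hash functions and between $1.23$ and $1.5$ cells per entry, the union bound grows exponentially with the table size, whereas $U/P_f\to1$.

\section{Conclusion}

For an IBLT with $k$ equal subtables and fully random hashing, we refined the stopping set union bound into an explicit bound that is within a factor $kn^8$ of the listing failure probability for all parameters.
The proof rests on a peeling schedule that makes the shapes of the subtables evolve independently.
The bound extends to partial listing and yields a polynomial time randomized approximation with any prescribed relative error.
For fixed $k\ge3$, it is asymptotically exact up to a distance of order $\sqrt{\ell\ln\ell}$ below the threshold.
We do not claim that the exponent $8$ is optimal, or that $U$ is asymptotically exact inside the critical window.
We also leave open whether $P_f$ can be computed exactly in time polynomial in both $n$ and $k$.

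\end{document}
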